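# Who Must Forgo Treatment? The Regret–Holdout Frontier for Online Treatment Selection with False Discovery Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu, Zhao, Sun and Xia (2026) obtain regret $T^{(2s+d)/(4s+d)}$, up to logarithms, for online treatment selection with false discovery rate (FDR) control. They prove that this rate is optimal if the nuisance functions must also be estimated uniformly well. We remove that requirement and show that the possible improvement depends on how unevenly treatment is withheld. Suppose that no covariate value in the clearly treatable region is held out for more than $w$ rounds. Over an explicit polynomial range of $w$, the minimax regret has exact order $T w^{-2s/(2s+d)}(\log w)^{-2(s+d)/(2s+d)}$. The lower bound holds for all adaptive procedures, even when the treated-outcome distribution is known and the oracle rule is known up to one scalar. The upper bound is attained with FDR at most the nominal level from the horizon onward. Thus the earlier exponent can be improved, but only by placing a polynomially disproportionate burden on small subgroups. We also determine the exact minimax order of worst-subgroup regret.

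## 1 Introduction

An online treatment rule learns by sometimes giving an individual the option believed to be worse. A clinical trial keeps a control arm, and a recommendation platform keeps a holdout group. Regret records the total cost of these assignments but not who pays it. The same total can be spread over the population or placed on a few small subgroups.

This distinction matters in the selection problem of Gu et al. (2026). There, a treatment is a false discovery if its outcome does not exceed a control reference at the same covariates. The oracle treats everyone whose probability of such a failure lies below a cutoff, chosen so that the failure rate among the treated equals $\alpha$. The cutoff therefore depends on the control reference among individuals who clearly should be treated. That reference can be learned only by withholding treatment from some of them.

For $s$-smooth nuisance functions in dimension $d$, the $\varepsilon$-greedy procedure PAITS of Gu et al. has regret $T^{(2s+d)/(4s+d)}$ up to logarithms. Their matching lower bound applies to procedures that must estimate the nuisance functions accurately in supremum norm. They leave open what can be gained by relaxing that requirement and concentrating exploration. Since the cutoff is a single number, one might expect a better estimator of it to suffice.

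We show that no better estimator, by itself, improves the exponent. What helps is a more uneven holdout, and we determine the exact tradeoff.

### 1.1 Related Work

The closest work is Gu et al. (2026), whose model and regret criterion we adopt. Our hard instances start from their linear score and separated outcome supports. All instances in their lower bound share one oracle rule, so that construction gives no regret bound once the estimation requirement is removed. In ours, the oracle cutoff varies.

In ordinary nonparametric contextual bandits, a clearly inferior arm can be eliminated locally (Perchet and Rigollet, 2013; Hu et al., 2022). We use this idea near the decision boundary, but it does not identify a global cutoff. Simchi-Levi and Wang (2023) and Ma et al. (2026) study the regret cost of an additional inferential goal. We impose no such goal.

The allocation of exploration costs among finitely many groups is studied by Raghavan et al. (2018), Baek and Farias (2021), and Blanchard and Goyal (2025). In particular, Baek and Farias show that regret-optimal policies can be unfair to groups with poor alternatives. Xue et al. (2026) study contextual bandits under fairness constraints such as Lipschitz continuity of the policy. In our problem, an uneven burden is useful because it makes a nonsmooth functional easier to estimate.

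Our use of moment-matched priors and of unbiasedly estimated approximating polynomials follows Lepski et al. (1999), Cai and Low (2011), and Han et al. (2020). These papers treat nonadaptive designs. Their bounds leave a logarithmic gap over Hölder classes, so we prove the estimates we need directly. Refining a shrinking random sample of points is the multilevel Monte Carlo idea (Giles, 2008; Giles and Haji-Ali, 2019).

### 1.2 Our contributions and paper organization

First, we prove lower bounds on regret and on the error of the false discovery proportion in terms of the largest holdout at any clearly treatable covariate value. They require neither nuisance learning nor FDR control.

Second, we construct a procedure that matches the regret lower bound up to constants over a range of holdout budgets. In the upper part of that range, it improves polynomially on the rate of Gu et al. For example, when $s=1$ and $d=2$, the minimax regret with budget $w=T^\gamma$ has order $T^{1-\gamma/2}(\log T)^{-3/2}$ for every $\gamma\in(0,1)$. PAITS corresponds to $\gamma=2/3$. Regret $T^{1/2+o(1)}$ requires some clearly treatable subgroup to be held out for $T^{1-o(1)}$ rounds.

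Third, we obtain exact minimax orders for two criteria that protect subgroups. PAITS is optimal for both up to logarithms, using the two exploration schedules singled out by Gu et al.

Section 2 states the model and criteria, Section 3 describes the procedure, and Section 4 gives the results. Section 5 concludes. Proofs are in the appendices.

## 2 Problem Formulation and Performance Criteria

### 2.1 Individualized treatment assignment

The units $(X_t,Y_t(0),Y_t(1))$ are i.i.d. with law $P$. A procedure sees $X_t$, chooses $A_t\in\{0,1\}$, and observes only $Y_t(A_t)$. It may also use an independent randomized trial with $n_{\rm hist}$ units from $P$. Let $\mathcal F_{t-1}$ contain the trial, past observations, and past randomization, and put $\pi_t(x)=\mathbb P(A_t=1\mid\mathcal F_{t-1},X_t=x)$. Define
$$
b_0(x)=\mathbb E\{Y(0)\mid X=x\},\qquad F_1(y\mid x)=\mathbb P\{Y(1)\le y\mid X=x\},\qquad \ell(x)=F_1\{b_0(x)\mid x\}.
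$$

The Hölder class $\mathcal H^s(L)$ consists of functions on a fixed bounded open convex neighborhood of $[0,1]^d$. Their derivatives through order $r=\lceil s\rceil-1$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$. Write $\bar s=\min\{s,1\}$.

**Assumption 1 (Nuisance regularity).** The covariate has a density on $[0,1]^d$ with values in $[c_X,C_X]$, where $c_X>0$. The functions $b_0$ and $F_1(y\mid\cdot)$, $y\in\mathbb R$, belong to $\mathcal H^s(L)$. Given $X$, the error $Y(0)-b_0(X)$ is $\sigma^2$-sub-Gaussian, and $Y(1)-b_0(X)$ has a density that is at most $C_U$ on $[-\delta_U,\delta_U]$.

**Assumption 2 (Score regularity).** The distribution function $H$ of $\ell(X)$ has a density bounded by $\bar h$. This density is continuous and at least $\underline h>0$ on $[\alpha,\lambda_+]$, where $\alpha<\lambda_+<1$. For some $c_H>0$, we have $H(\alpha)\ge c_H$ and $\mathbb E\{\ell(X)\mid \ell(X)\le\lambda_+\}\ge\alpha+c_H$.

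Let $\mathcal P$ be the resulting class. It is the class $\mathcal P^{\rm np}(s)$ of Gu et al. with its constants written out. Our upper bounds allow any values of these constants.

As in their work, lower bounds require that the constants admit a linear score of small slope $\beta$. For these we take $L,\sigma\ge1$ and $c_X\le1\le C_X$. For a sufficiently small fixed $\beta>0$, we take $\lambda_+=\alpha+\beta/2$, $\underline h\le1/\beta$, $\bar h\ge10/\beta$ and $c_H\le\beta/8$.

Constants $c,C>0$ may change between lines and never depend on $P$, $T$ or the budget $w$.

### 2.2 False discovery control, regret, and holdout

Let $E_t=\mathbf 1\{Y_t(1)\le b_0(X_t)\}$, $R_T=\sum_{t\le T}A_t$ and $V_T=\sum_{t\le T}A_tE_t$. Then ${\rm FDP}_T=V_T/(R_T\vee1)$ and ${\rm FDR}_T=\mathbb E\,{\rm FDP}_T$. The oracle is $A^\star(x)=\mathbf 1\{\ell(x)\le\lambda^\star\}$, where $\lambda^\star$ is the root in $[\alpha,1]$ of
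$$
\Psi(\lambda)=\mathbb E[\{\ell(X)-\alpha\}\mathbf 1\{\ell(X)\le\lambda\}]=(\lambda-\alpha)H(\lambda)-\mathbb E\{\lambda-\ell(X)\}_+ .\tag{1}
$$

The regret accumulated at covariate value $x$ is
$$
r_T(x)=|\ell(x)-\lambda^\star|\sum_{t=1}^T|\pi_t(x)-A^\star(x)|.
$$
The regret of Gu et al. and its worst-subgroup counterpart are
$$
{\rm Reg}_T=\mathbb E\int r_T\,dP_X,\qquad {\rm Reg}_T^\infty=\mathbb E\operatorname*{ess\,sup}_x r_T(x).
$$

We call $x$ *clearly treatable* if $\ell(x)\le\alpha$. Such individuals meet the error standard on their own. The *peak holdout* is
$$
W_T=\mathbb E\,\widehat W_T,\qquad \widehat W_T=\operatorname*{ess\,sup}_{x:\,\ell(x)\le\alpha}\ \sum_{t=1}^T\{1-\pi_t(x)\}.
$$
For example, if every clearly treatable unit is held out with probability at most $\varepsilon$, then $W_T\le\varepsilon T$. The supremum is inside the expectation, so a heavily burdened subgroup counts even if it was chosen at random.

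All our rates are expressed through
$$
\delta(n)=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+d)}=n^{-s/(2s+d)}(\log n)^{-(s+d)/(2s+d)}.
$$

## 3 Anchored Holdout Selection

*Anchored Holdout Selection* (AHS) explores near the decision boundary and around a shrinking sample of covariate values, called anchors. It then corrects the bias of its cutoff and commits to a fixed rule. Its inputs are $T$, a budget $w$, and a small $\eta>0$. The tuning constants $C_0,C_1,C_2,C_4,\kappa,\Gamma$ are chosen in the appendices.

### 3.1 Local estimation

A *cell of level $k$* is a dyadic cube of side $2^{-k}$. Put
$$
\epsilon_k=2^{-ks},\qquad N_k=\lceil C_0\epsilon_k^{-2}\log T\rceil,\qquad n_k=\lceil 2c_X^{-1}2^{kd}N_k\rceil .
$$
Let $k_0$ be the largest $k$ with $2^{k(2s+d)}\log T\le w$, and set
$$
J=\lceil s^{-1}\log_2\log T\rceil,\qquad K=k_0+J,\qquad M=\epsilon_{k_0},\qquad \delta=\epsilon_K,\qquad e_k=\epsilon_{k\wedge k_0}.
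$$
When $\log w\asymp\log T$, we have $\delta\asymp M/\log T\asymp\delta(w)$.

Stage $k=0,\ldots,K$ has two blocks of $n_k$ rounds. In each level-$k$ cell, let $\widehat b_k$ be the polynomial fit of Appendix B to $Y_t(0)$, using the cell's first $N_k$ arrivals in the first block. Define $\widehat F_k(y\mid\cdot)$ in the same way from $\mathbf 1\{Y_t(1)\le y\}$ in the second block. Put $\widehat\ell_k(x)=\widehat F_k\{\widehat b_k(x)\mid x\}$ and $\widehat\ell_{-1}\equiv1$.

These fits are defined everywhere from potential outcomes, so they do not depend on the assignments. AHS evaluates a fit only where it has observed the required outcomes.

### 3.2 Anchored exploration and cutoff learning

Let $m_k=\lceil\epsilon_k^2\delta^{-2}\log^3T\rceil$ and $m_*=\lceil T^\eta\rceil$. Before stage 0, AHS treats $m_0+m_*$ units. It records their covariates as anchors $Z_1,\ldots,Z_{m_0}$ and $Z_1^*,\ldots,Z_{m_*}^*$.

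Stage $k$ produces a working score $\check\ell_k$, a cutoff $\lambda_k$, and a set $D_k=\{\check\ell_k\le\lambda_k\}$. It uses two kinds of level-$k$ cells.

- A cell is *active* if $k=0$ or if it meets $\{|\check\ell_{k-1}-\lambda_{k-1}|\le C_2e_{k-1}\}$.
- A cell is *open* if it is active, if $k\le k_0$ and it contains one of $Z_1,\ldots,Z_{m_k}$, or if $k=k_0$ and it contains some $Z_i^*$.

In the first block, AHS treats exactly the units in $D_{k-1}$ that lie outside open cells, with $D_{-1}=\emptyset$. In the second, it treats exactly the units whose cell is open or meets $D_{k-1}$. This reveals $\widehat b_k$ and $\widehat\ell_k$ on open cells, and $\widehat F_k$ on $D_{k-1}$.

Set $\check\ell_k=\widehat\ell_k$ on active cells and $\check\ell_k=\check\ell_{k-1}$ elsewhere. Following (1), define
$$
\widehat\Psi_k(\lambda)=\frac{\lambda-\alpha}{m_0}\sum_{i=1}^{m_0}\mathbf 1\{\check\ell_k(Z_i)\le\lambda\}
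-\sum_{j=0}^{k\wedge k_0}\frac1{m_j}\sum_{i=1}^{m_j}\big[\{\lambda-\widehat\ell_j(Z_i)\}_+-\{\lambda-\widehat\ell_{j-1}(Z_i)\}_+\big].\tag{2}
$$
Let $\Lambda$ be a grid of mesh $\delta$ in $[\alpha,1]$. For $k\le k_0$, let $\lambda_k$ minimize $|\widehat\Psi_k|$ over $\Lambda$. For $k>k_0$, keep $\lambda_k=\lambda_{k_0}$.

### 3.3 Bias correction of the cutoff

These stages locate the cutoff to within $O(M)$. To reach $O(\delta)$ within the same budget, AHS estimates
$$
\Delta=\int_D(\ell-\widehat\ell_{k_0})\,dP_X,\qquad D=D_{K-1}.
$$

It runs holdout blocks indexed by $j=1,\ldots,J$ and $\iota\in\{0,1\}$. In these it treats exactly the units in $D$ whose level-$k_0$ cell contains no $Z_i^*$. With $I_j=\lceil M^{-2}2^{-j(d+1)}\rceil$, block $(j,\iota)$ has length $\lceil2c_X^{-1}2^{(k_0+j)d}I_jN_0\rceil$.

In each cell of level $k_0+j-\iota$, split the first $I_jN_0$ arrivals of this block into $I_j$ batches of size $N_0$. Fitting $Y_t(0)$ on batch $i$ gives $\widehat b^{(j,\iota,i)}$. For $(j,\iota)=(1,1)$, replace each such fit by $\widehat b_{k_0}$. Let $U_{j,r}(z)$ be the average, over $r$-element sets of indices $i$, of the product of the differences $\widehat b^{(j,0,i)}(z)-\widehat b^{(j,1,i)}(z)$. Put $U_{j,0}=1$.

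Set $q=\lceil\kappa\log T\rceil$, $q_j=\lceil C_4j^{-3}q\rceil$ and $\bar M=2C_1M$. For $z\in D$, extend
$$
f_z(u)=\widehat F_K\{\widehat b_{k_0}(z)+u\mid z\}-\widehat\ell_{k_0}(z),\qquad |u|\le\bar M,
$$
by reflection to a function of period $4\bar M$. Convolve it with a Jackson kernel of degree at most $q$. This is a nonnegative trigonometric polynomial with integral one and first absolute moment at most $C\bar M/q$ (DeVore and Lorentz, 1993, Chapter 7).

Write the convolution as $\sum_{|l|\le q}c_l(z)e^{\mathrm i\omega_lu}$, where $\omega_l=\pi l/(2\bar M)$. Define
$$
\xi(z)=\mathbf 1_D(z)\operatorname{Re}\sum_{|l|\le q}c_l(z)\prod_{j=1}^J\ \sum_{r=0}^{q_j}\frac{(\mathrm i\omega_l)^r}{r!}U_{j,r}(z).\tag{3}
$$
Let $\widehat\Delta$ be $m_*^{-1}\sum_i\xi(Z_i^*)$, clipped to $[-C_1M,C_1M]$.

**Algorithm 1 (AHS).**

1. Record the anchors and run stages $0,\ldots,K$.
2. Run the holdout blocks and compute $\widehat\Delta$.
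3. Let $\widehat\lambda$ minimize $|\widehat\Psi_K+\widehat\Delta|$ over $\Lambda$.
4. In all later rounds, treat exactly the units in $S=\{\check\ell_K\le\widehat\lambda-\Gamma\delta\}$.

## 4 Theoretical Guarantees

### 4.1 FDR control and regret bounds

Put $p=2+(d-2\bar s)_+/s$.

**Theorem 1 (Performance of AHS).** *Fix $0<\gamma_1<\gamma_2<1$ and a sufficiently small $\eta>0$. The tuning constants can be chosen so that, for all large $T$, all $w\in[T^{\gamma_1},T^{\gamma_2}]$ and all $P\in\mathcal P$,*
$$
W_T\le Cw,\qquad {\rm Reg}_T\le CT\delta(w)^2+T^{2\eta}\delta(w)^{-p},\qquad {\rm Reg}^\infty_T\le C\{w+T\delta(w)\}.
$$
*If either $w\le T\delta(w)$ or $T^{2\eta}\delta(w)^{-p}\le T\delta(w)^2$, then also ${\rm FDR}_t\le\alpha$ for every $t\ge T$.*

The first regret term is the cost of the remaining error in the committed rule. The second is the total cost of exploration. For small $\eta$ it is polynomially smaller than $w$, because few clearly treatable cells are ever held out for long.

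### 4.2 Minimax regret under a holdout budget

Our main result shows that the first term cannot be reduced.

**Theorem 2 (Lower bounds without a learning requirement).** *There are $c,n_0>0$ with the following property. Let $n=w+n_{\rm hist}\ge n_0$. Every nonanticipating procedure with $\sup_{P\in\mathcal P}W_T\le w$ satisfies*
$$
\sup_{P\in\mathcal P}{\rm Reg}_T\ge cT\delta(n)^2,\qquad \sup_{P\in\mathcal P}{\rm Reg}^\infty_T\ge cT\delta(n).
$$
*If $T\ge n\log^2n$, it also satisfies $\sup_{P\in\mathcal P}\mathbb E|{\rm FDP}_T-\alpha|\ge c\,\delta(n)$.*

In the hard family, the law of $(X,Y(1))$ is known, the control noise is standard normal, and the oracle is $\mathbf 1\{x_1\le\tau\}$ for a scalar $\tau$. The bound counts a historical observation in the same way as one round of holdout across the whole population.

Let $\mathfrak A_T$ be the procedures with ${\rm FDR}_t\le\alpha$ for all $t\ge T$ and $P\in\mathcal P$. From here on, $n_{\rm hist}$ is fixed. Define
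$$
\gamma^\star=\frac{2s+d}{4s+(d-2\bar s)_+}\in\Big(\frac{2s+d}{4s+d},\,1\Big].
$$

**Corollary 1 (The frontier).** *Fix $0<\gamma_1<\gamma_2<\gamma^\star$. Uniformly over $w\in[T^{\gamma_1},T^{\gamma_2}]$, as $T\to\infty$,*
$$
\inf_{\mathcal A\in\mathfrak A_T:\ \sup_PW_T\le w}\ \sup_{P\in\mathcal P}{\rm Reg}_T\asymp T\,w^{-2s/(2s+d)}(\log T)^{-2(s+d)/(2s+d)}.
$$

The range always includes budgets at which regret is polynomially smaller than $T^{(2s+d)/(4s+d)}$. If $s\le\min\{1,d/2\}$, then $\gamma^\star=1$, and every budget $T^\gamma$ with $0<\gamma<1$ is covered.

**Corollary 2 (Two exact minimax rates).** *As $T\to\infty$,*
$$
\inf_{\mathcal A\in\mathfrak A_T}\sup_{P\in\mathcal P}({\rm Reg}_T+W_T)\asymp T^{\frac{2s+d}{4s+d}}(\log T)^{-\frac{2(s+d)}{4s+d}},\tag{4}
$$
$$
\inf_{\mathcal A\in\mathfrak A_T}\sup_{P\in\mathcal P}{\rm Reg}_T^\infty\asymp T^{\frac{2s+d}{3s+d}}(\log T)^{-\frac{s+d}{3s+d}}.\tag{5}
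$$
*Both corollaries remain true without the FDR restriction.*

The *average* holdout over the clearly treatable region is at most $C\,{\rm Reg}_T$, since each withheld treatment there costs a constant. Hence (4) bounds the regret itself from below for any procedure whose peak holdout is within a constant factor of its average holdout. This conclusion does not depend on the estimators or the cutoff update.

**Proposition 1 (The position of PAITS).** *Run PAITS with the weighted splines of Gu et al., step sizes $t^{-3/4}$, and exploration probabilities $\varepsilon_t\asymp t^{-\chi}$. Uniformly over $\mathcal P$,*
$$
{\rm Reg}_T+W_T\le CT^{\frac{2s+d}{4s+d}}(\log T)^{\frac{2s}{2s+d}}\quad\text{if }\chi=\frac{2s}{4s+d},
$$
$$
{\rm Reg}^\infty_T\le CT^{\frac{2s+d}{3s+d}}(\log T)^{\frac{s}{2s+d}}\quad\text{if }\chi=\frac{s}{3s+d}.
$$

Gu et al. obtain these two values of $\chi$ by optimizing their upper bounds for regret and for the false discovery proportion. Corollary 2 shows that each is minimax, up to logarithms, for a criterion involving assignments alone.

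## 5 Conclusion

The regret rate of Gu et al. can be improved only logarithmically when the holdout is spread evenly. Polynomial improvements are possible, and Corollary 1 gives their exact price in peak holdout.

Several questions remain. We do not determine the frontier for budgets of order $T^{\gamma^\star}$ or larger. AHS uses the horizon and the class constants, and it is designed to establish attainability rather than for practical use. Finally, the hard family has a treated-outcome density with a jump near the control reference. Assumption 1 permits this, but uniformly smooth outcome densities may give a different frontier.

## References

Baek, J. and V. F. Farias (2021). Fair exploration via axiomatic bargaining. arXiv:2106.02553.

Blanchard, M. and V. Goyal (2025). Collaborative min-max regret in grouped multi-armed bandits. arXiv:2506.10313.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

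DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Giles, M. B. and A.-L. Haji-Ali (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7.

Gu, R., Z. Zhao, W. Sun, and X. Xia (2026). Online individualized treatment selection under partial feedback: False discovery control and minimax optimality. arXiv:2610.16464.

Han, Y., J. Jiao, and R. Mukherjee (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields* 177.

Hu, Y., N. Kallus, and X. Mao (2022). Smooth contextual bandits: Bridging the parametric and nondifferentiable regret regimes. *Operations Research* 70.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

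Ma, W., T. T. Cai, and Y. Wei (2026). Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557.

Perchet, V. and P. Rigollet (2013). The multi-armed bandit problem with covariates. *Annals of Statistics* 41.

Raghavan, M., A. Slivkins, J. W. Vaughan, and Z. S. Wu (2018). The externalities of exploration and how data diversity helps exploitation. *COLT*.

Simchi-Levi, D. and C. Wang (2023). Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*.

Xue, G., F. Wang, F. Jiang, Z. Zhao, and Y. Yu (2026). Optimal learning in fairness-aware contextual bandits. arXiv:2611.00979.

## Appendix A Proofs of the Theoretical Results

### A.1 Oracle threshold

**Lemma 1.** *There are $g_0,c_g>0$ such that every $P\in\mathcal P$ has $\lambda^\star\in[\alpha+g_0,\lambda_+-g_0]$ and*
$$
c_g|\lambda-\lambda^\star|\le\operatorname{sign}(\lambda-\lambda^\star)\Psi(\lambda)\le\bar h|\lambda-\lambda^\star|,\qquad\lambda\in[\alpha,1].\tag{6}
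$$
*For every $x$, the function $F_1(\cdot\mid x)$ is $C_U$-Lipschitz on $(b_0(x)-\delta_U,b_0(x)+\delta_U)$. Moreover,*
$$
|F_1(y\mid x)-\ell(x)|\le C|y-b_0(x)|,\qquad|\ell(x)-\ell(x')|\le C\|x-x'\|^{\bar s}.
$$

*Proof.* On $[\alpha,1]$ we have $\Psi'(\lambda)=(\lambda-\alpha)H'(\lambda)\in[0,\bar h]$ almost everywhere. Assumption 2 gives $\Psi(\alpha)\le-c_H^2/(2\bar h)$ and $\Psi(\lambda_+)\ge c_H^2$. Thus any root is at least a fixed distance $g_0$ from both points. Within $g_0/2$ of the root, $\Psi'\ge g_0\underline h/2$. Monotonicity now gives (6).

The local Lipschitz property holds for almost every $x$ by Assumption 1. It extends to all $x$ by continuity of $b_0$ and $F_1(y\mid\cdot)$. Since $0\le F_1\le1$, the next inequality follows. For the last one, insert $F_1\{b_0(x')\mid x\}$ and use the Hölder conditions. ∎

### A.2 Accuracy of the cutoff

In Sections A.2, A.3 and Appendix B, we work under the conditions of Theorem 1 and take $T$ large. Then $m_0+m_*\le w$. Stages $0,\ldots,k_0$ and the holdout blocks together last at most $Cw$ rounds. The whole learning period, meaning steps 1–3 of Algorithm 1, lasts at most $w\log^CT\le T/2$ rounds.

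Let $\mathcal G$ be the event on which the following three statements hold.

- The conclusions of Lemma 5(i) in Appendix B hold. In particular, $\|\widehat\ell_k-\ell\|_\infty\le C_1\epsilon_k$ for all $k\le K$.
- The empirical distribution function of $\ell(Z_1),\ldots,\ell(Z_{m_0})$ is uniformly within $\delta$ of $H$.
- For $k\le k_0$ and $\lambda\in\Lambda$, the double sum in (2) is within $C\delta$ of $\int(\lambda-\widehat\ell_k)_+dP_X$.

The second statement fails with probability at most $T^{-3}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. For the third, condition on fits satisfying the first statement. They are independent of the anchors, and the summands at level $j$ are bounded by $C\epsilon_j$. Hoeffding's inequality bounds the sampling error at that level by
$$
C\epsilon_j(\log T/m_j)^{1/2}\le C\delta/\log T,
$$
except with probability $T^{-5}$. The means telescope, and $k_0\le C\log T$. A union bound over levels and grid points gives $\mathbb P(\mathcal G^c)\le T^{-2}$.

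**Lemma 2.** *Let $\varrho=\min\{1/2,c_g/(8\bar h)\}$. For suitable $C_2,C_3$, on $\mathcal G$ and for all $k\le K$,*
$$
|\check\ell_k-\ell|\le\max\{C_1\epsilon_k,\varrho|\ell-\lambda^\star|\},\qquad|\lambda_k-\lambda^\star|\le C_3e_k.\tag{7}
$$
*The final error $\mathsf e=|\widehat\lambda-\lambda^\star|$ satisfies $\mathsf e\le CM$ on $\mathcal G$ and $\mathbb E(\mathsf e^2\mathbf 1_{\mathcal G})\le C\delta^2$.*

*Proof.* The first inequality in (7) holds at $k=0$. Suppose it holds at level $k$. If $\mathbf 1\{\check\ell_k(x)\le\lambda\}\ne\mathbf 1\{\ell(x)\le\lambda\}$, then $|\ell(x)-\lambda|\le|\check\ell_k(x)-\ell(x)|$, and hence
$$
|\ell(x)-\lambda|\le2C_1\epsilon_k+2\varrho|\lambda-\lambda^\star|.\tag{8}
$$
The set described by (8) has probability at most $C\epsilon_k+(c_g/2)|\lambda-\lambda^\star|$. By the definition of $\mathcal G$, for $k\le k_0$ and $\lambda\in\Lambda$,
$$
|\widehat\Psi_k(\lambda)-\Psi(\lambda)|\le C\epsilon_k+(c_g/2)|\lambda-\lambda^\star|.
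$$
Comparison with the grid point nearest $\lambda^\star$ gives $|\widehat\Psi_k(\lambda_k)|\le C\epsilon_k$. By (6), $|\lambda_k-\lambda^\star|\le C_3\epsilon_k$, where $C_3$ does not depend on $C_2$. For $k>k_0$, the cutoff is unchanged.

Choose $C_2=C_1+C_3+2C_1/\varrho$. The first inequality in (7) holds on the active cells of level $k+1$. At a point of an inactive cell,
$$
C_2e_k<|\check\ell_k-\lambda_k|\le(C_1+C_3)e_k+\tfrac32|\ell-\lambda^\star|.
$$
Thus $\varrho|\ell-\lambda^\star|\ge C_1\epsilon_k$ there, so the inequality persists. This completes the induction.

By (7) and (8), $\mathbf 1_D$ differs from $A^\star$ only where $|\ell-\lambda^\star|\le CM$. Therefore the function
$$
(\lambda-\ell)_+-(\lambda-\widehat\ell_{k_0})_++(\ell-\widehat\ell_{k_0})\mathbf 1_D
$$
vanishes unless $|\ell-\lambda^\star|\le CM+|\lambda-\lambda^\star|$. It is bounded by $CM$, so its integral is $O(M^2+M|\lambda-\lambda^\star|)$. Using $M^2\le\delta$ and (8) at level $K$, we obtain
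$$
|\widehat\Psi_K(\lambda)+\widehat\Delta-\Psi(\lambda)|\le C\delta+|\widehat\Delta-\Delta|+\tfrac34c_g|\lambda-\lambda^\star|,\qquad\lambda\in\Lambda.
$$
The same grid comparison gives $\mathsf e\le C(\delta+|\widehat\Delta-\Delta|)$. Clipping gives the first claim about $\mathsf e$, and Lemma 6 gives the second. ∎

### A.3 Proof of Theorem 1

The event $\mathcal G^c$ contributes at most $T^{-1}$ to each regret and to $W_T$. We bound the remaining contributions on $\mathcal G$.

*Step 1: the learning period.* Put $B_k=\{|\ell-\lambda^\star|\le C2^{-\bar s(k\wedge k_0)}\}$. By (7), an active cell of level $k$ contains a point with $|\ell-\lambda^\star|\le Ce_k$. By Lemma 1, the whole cell lies in $B_k$. Likewise, $\mathbf 1_{D_{k-1}}=A^\star$ outside $B_k$, and any level-$k$ cell meeting $D_{k-1}$ lies in $\{A^\star=1\}\cup B_k$.

In stage $k$, AHS therefore disagrees with the oracle only on $B_k$ and on cells opened for anchors. The same holds in the holdout blocks with $k=k_0$.

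Let $\mathsf n(x)$ count the learning rounds in which the rule disagrees with the oracle at $x$. Stages after $k_0$ open no cells for anchors, so
$$
\mathsf n(x)\le Cw+w(\log T)^C\,\mathbf 1_{B_{k_0}}(x).
$$
Since $2^{-\bar sk_0}$ is polynomially small in $T$,
$$
\sup_{\ell\le\alpha}\mathsf n\le Cw,\qquad\sup_x|\ell(x)-\lambda^\star|\mathsf n(x)\le Cw,\qquad\int\mathsf n\,dP_X\le Cw.\tag{9}
$$
A cell of level $k$ has probability at most $C_X2^{-kd}$. Counting the anchor cells and the bands separately gives
$$
\begin{aligned}
\int|\ell-\lambda^\star|\,\mathsf n\,dP_X
&\le m_0+m_*+C\sum_{k\le k_0}n_km_k2^{-kd}+Cwm_*2^{-k_0d}+C\sum_{k\le K}n_k2^{-2\bar s(k\wedge k_0)}\\
&\le(\log T)^C\{T^\eta\delta^{-2}+\delta^{-(2s+d-2\bar s)/s}\}\le\tfrac12T^{2\eta}\delta(w)^{-p}.
\end{aligned}\tag{10}
$$

*Step 2: the committed rule.* Take $\Gamma\ge1$. By (8), $\mathbf 1_S$ differs from $A^\star$ only where $|\ell-\lambda^\star|\le C(\mathsf e+\Gamma\delta)$. Since $\mathsf e\le CM\to0$, the set $S$ contains every clearly treatable point.

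Each later round thus adds nothing to $\widehat W_T$. It adds at most $C(\mathsf e+\Gamma\delta)$ to $\sup r_T$ and at most $C(\mathsf e+\Gamma\delta)^2$ to $\int r_T\,dP_X$. Lemma 2, (9) and (10) give the three displayed bounds.

*Step 3: FDR control.* Constants in this step do not depend on $\Gamma$. Let $\lambda'=\widehat\lambda-\Gamma\delta$ and $\Phi=\int_S(\ell-\alpha)dP_X$. On $\mathcal G$, (8) gives
$$
\Phi\le\Psi(\lambda')+C\delta+(c_g/2)|\lambda'-\lambda^\star|.
$$
We have $\lambda'-\lambda^\star\le\mathsf e-\Gamma\delta$. Applying (6) for each sign of $\lambda'-\lambda^\star$ yields
$$
\Phi\le C(\delta+\mathsf e)-c_g\Gamma\delta/2.\tag{11}
$$

Let $\Xi$ be the sum of $A_v(E_v-\alpha)$ over the learning period. The variables $A^\star(X_v)(E_v-\alpha)$ are i.i.d., centered and bounded by one. Hence $\mathbb E|\Xi|\le\sqrt T+\mathbb E\int\mathsf n\,dP_X$. Splitting at $|\ell-\lambda^\star|=\delta$ also gives
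$$
\int\mathsf n\,dP_X\le2\bar h\delta T+\delta^{-1}\int|\ell-\lambda^\star|\mathsf n\,dP_X.
$$
Under either condition in the theorem, (9) or (10) therefore implies $\mathbb E|\Xi|\le CT\delta$.

Fix $t\ge T$, and let $R'$ count treatments after learning and through time $t$. Condition on all covariates and potential outcomes of the learning period. On $\mathcal G$, the variable $R'$ is binomial with mean at least $c_Ht/2$. Thus $R'\ge c_Ht/4$ except with probability $e^{-cT}$.

Given also such a value of $R'$, the conditional mean of ${\rm FDP}_t-\alpha$ is
$$
\frac{\Xi}{R_t}+\frac{R'}{R_tP_X(S)}\Phi .
$$
The coefficient of $\Phi$ lies in $[c_H/4,1/c_H]$. Taking expectations and using (11),
$$
{\rm FDR}_t-\alpha\le C\delta-c\Gamma\delta+T^{-2}+e^{-cT}.
$$
This is negative for a sufficiently large fixed $\Gamma$. ∎

### A.4 Minimax bounds

We construct a family in which the oracle cutoff is determined by $\int(b_0)_+$. We then show that a holdout budget reduces every adaptive experiment to one with a fixed number of observations per cube.

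Let $h^{-1}=8\lceil(n/\log n)^{1/(2s+d)}\rceil$. Tile $\mathcal X_-=\{x\in[0,1]^d:x_1\le1/8\}$ by $m=h^{-d}/8$ cubes $Q_j$ of side $h$. Fix a smooth nonzero function $\psi$ with values in $[0,1]$, supported inside the unit cube. Let $\psi_j$ be its copy rescaled to $Q_j$. For a small fixed $\kappa_0\le1$, put
$$
a=\kappa_0h^s,\qquad b_\theta=\sum_{j=1}^m\theta_j\psi_j,\qquad\theta\in[-a,a]^m.
$$

Define $\ell_0(x)=\alpha+\beta(x_1-1/4)+\varsigma(x_1)$. Here $\varsigma=0$ if $s\ge1$, and otherwise
$$
\varsigma(x_1)=\beta h^s\operatorname{dist}(x_1/h,\mathbb Z)\,\mathbf 1\{0\le x_1\le1/8\}.
$$
This known sawtooth keeps the score density bounded when the bumps are steep.

Under $P_\theta$, the covariate is uniform and $Y(0)\mid X\sim N(b_\theta(X),1)$. Put $c_1=\min\{C_U,(1-\alpha)/2\}$. Given $X=x$, and independently of $Y(0)$, the outcome $Y(1)$ is uniform on

- $[-\delta_U-3,-\delta_U-2]$ with probability $\ell_0(x)$,
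- $[0,1]$ with probability $c_1$,
- $[\delta_U+2,\delta_U+3]$ with the remaining probability.

The law of $(X,Y(1))$ does not depend on $\theta$, and the score is $\ell_\theta=\ell_0+c_1(b_\theta)_+$.

**Lemma 3 (The hard family).** *For small $\beta$ and $\kappa_0$ and large $n$, every $P_\theta$ belongs to $\mathcal P$, and $\ell_\theta<\alpha$ on $\mathcal X_-$. The oracle is $\mathbf 1\{x_1\le\tau(G_\theta)\}$, where*
$$
G_\theta=c_1\int(b_\theta)_+=\frac{c_1\|\psi\|_1}{8m}\sum_{j=1}^m(\theta_j)_+,\qquad
\tau(G)=\frac14+\Big\{\frac1{16}-\frac2\beta\Big(G+\int_0^1\varsigma\Big)\Big\}^{1/2}.
$$

*Proof.* Disjoint supports and rescaling give $b_\theta\in\mathcal H^s(C\kappa_0)$. When $s<1$, the sawtooth has $s$-Hölder constant at most $\beta$. For each $y$, the function $F_1(y\mid\cdot)$ is affine in $\ell_0$, with slope of absolute value at most one and values in $[0,1]$. Since $|b_\theta|\le1$, the treated density is at most $c_1$ within $\delta_U$ of $b_\theta$. Assumption 1 follows.

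For small $\kappa_0$,
$$
0\le\ell_\theta(x)-\alpha-\beta(x_1-1/4)\le\beta h^s,\tag{12}
$$
and this difference vanishes outside $\mathcal X_-$. Hence $\ell_\theta<\alpha$ on $\mathcal X_-$ and $H(\alpha)=1/4$. The score density equals $1/\beta$ on $[\alpha,\lambda_+]$, and the mean score below $\lambda_+$ is at least $\alpha+\beta/8$.

To bound the density elsewhere, fix $x_2,\ldots,x_d$. If $s\ge1$, the slope of $\ell_\theta$ in $x_1$ is at least $\beta/2$, so the density is at most $2/\beta$.

If $s<1$, the score is monotone on each half-period of the sawtooth, with absolute slope at least $\beta h^{s-1}/2$. By (12), a given value is attained only within an $x_1$-interval of length $h^s$. That interval meets at most $4h^{s-1}$ half-periods. Thus $\mathcal X_-$ contributes at most $8/\beta$ to the density, and its complement contributes at most $1/\beta$. Assumption 2 follows.

Finally, for cutoffs above $\alpha$, the selected set has the form $\{x_1\le\tau\}$. The equation $\Psi=0$ becomes $\beta(\tau^2/2-\tau/4)+\int\varsigma+G_\theta=0$, which gives the stated root. ∎

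We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound for polynomial approximation of $|u|$ quoted there. For every positive even $k$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $k$ and for which $\int|u|\,d(\nu_1-\nu_0)\ge c/k$.

Take $k=2\lceil250\log n\rceil$. Let $\mathbb P_i$ be the joint law of $\theta$ and the experiment when the $\theta_j/a$ are i.i.d. from $\nu_i$. The *transcript* consists of all historical and online observations, together with the procedure's randomization.

**Lemma 4 (Information under a holdout budget).** *If $\sup_\theta W_T\le w$ and $n$ is large, the transcript laws under $\mathbb P_0$ and $\mathbb P_1$ are within $1/8$ in total variation.*

*Proof.* Let $O_j$ count the historical and online control observations in $Q_j$. Let $\bar O_j$ be the sum of their conditional probabilities given the past. By Lemma 3, $\bar O_j\le(n_{\rm hist}+\widehat W_T)h^d$. Markov's inequality shows that, with probability at least $31/32$, we have $\bar O_j\le32nh^d$ for all $j$ simultaneously.

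The exponential supermartingale for Bernoulli variables gives $\mathbb E\exp\{O_j-(e-1)\bar O_j\}\le1$. With $N=\lceil64nh^d\rceil$, it follows that, under every $\theta$,
$$
\mathbb P(\max_jO_j>N)\le\tfrac1{32}+me^{-9nh^d}=\tfrac1{32}+o(1).\tag{13}
$$

Given $\theta$, draw independent variables $\Upsilon_{j,r}\sim N(\theta_j,1)$. Generate the $r$th control outcome in $Q_j$, observed at $x$, as
$$
\psi_j(x)\Upsilon_{j,r}+\{1-\psi_j(x)^2\}^{1/2}Z,
$$
where $Z$ is a fresh standard normal variable. This has the correct conditional law. All other observations can be generated without knowing $\theta$.

Stop the experiment if it requests more than $N$ controls in one cube. The stopped transcript is then a function of $(\Upsilon_{j,r})_{j\le m,\,r\le N}$ and of randomness independent of $\theta$. By sufficiency and the product form of the priors, the stopped laws are within $m\,{\rm TV}(p_0,p_1)$ of each other. Here $p_i$ is the law of $a\sqrt N\,u+Z$ with $u\sim\nu_i$.

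Let $\varphi$ be the standard normal density. Expanding $\varphi(y-\mu)/\varphi(y)$ in Hermite polynomials and using the matched moments gives
$$
4\,{\rm TV}(p_0,p_1)^2\le\int\frac{(p_1-p_0)^2}{\varphi}
=\sum_{r>k}\frac{(Na^2)^r}{r!}\Big\{\int u^rd(\nu_1-\nu_0)\Big\}^2\le4\sum_{r>k}e^{-r}.
$$
The last step uses $Na^2\le65\log n\le e^{-2}k$ and $r!\ge(r/e)^r$. Therefore $m\,{\rm TV}(p_0,p_1)\le me^{-k/2}=o(1)$. Adding the two stopping probabilities from (13) proves the lemma. ∎

**Proof of Theorem 2.**

*Step 1: separate the cutoffs.* Let $\bar G$ be the midpoint of $\mathbb E_0G_\theta$ and $\mathbb E_1G_\theta$, and put
$$
g=\tfrac14(\mathbb E_1G_\theta-\mathbb E_0G_\theta)\ge ca/k\ge c\,\delta(n).
$$
Under either prior, $G_\theta$ has variance at most $a^2/m=o(g^2)$. Thus the events $\mathcal C_0=\{G_\theta\le\bar G-g\}$ and $\mathcal C_1=\{G_\theta\ge\bar G+g\}$ satisfy $\mathbb P_i(\mathcal C_i)\to1$. By Lemma 4, every transcript event $\mathcal E$ satisfies
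$$
\mathbb P_0(\mathcal E\cap\mathcal C_0)+\mathbb P_1(\mathcal E^c\cap\mathcal C_1)\ge3/4.\tag{14}
$$

*Step 2: bound the regrets.* Let $B=\{|x_1-\tau(\bar G)|\le g\}$. Since $g\le a\to0$, this band lies near $x_1=1/2$ and has probability $2g$. We have $\tau'\le-4/\beta\le-2$. Therefore the oracle treats all of $B$ on $\mathcal C_0$ and none of $B$ on $\mathcal C_1$. In both cases, $|\ell_\theta-\lambda^\star|\ge\beta g$ throughout $B$.

Take $\mathcal E=\{\sum_t\int_B\pi_t(x)\,dx\le gT\}$. On each of the two events in (14), $\int_Br_T\,dx\ge\beta g^2T$, and so $\operatorname{ess\,sup}r_T\ge\beta gT/2$. One of these events has probability at least $3/8$ under its prior. Both regret bounds follow.

*Step 3: bound the FDP error.* The sum $\Sigma=\sum_tA_t\{\ell_0(X_t)-\alpha\}$ is determined by the transcript. We have $V_T-\alpha R_T=\Sigma+TG_\theta+{\rm Rem}$, where
$$
{\rm Rem}=\sum_tA_t\{E_t-\ell_\theta(X_t)\}+\sum_t\{c_1b_\theta(X_t)_+-G_\theta\}-\sum_t(1-A_t)c_1b_\theta(X_t)_+ .
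$$
Given $\theta$, the first two sums are martingales with increments bounded by one. The last has expectation at most $aw$. Hence $\mathbb E_i|{\rm Rem}|\le2\sqrt T+aw$. This is $o(Tg)$ uniformly over $T\ge n\log^2n$, because $g\ge ca/\log n$ and $\sqrt n\,\delta(n)\to\infty$.

Apply (14) to $\mathcal E=\{\Sigma+T\bar G\le0\}$. On either event there, $|\Sigma+TG_\theta|\ge Tg$. Thus $\mathbb E_i|V_T-\alpha R_T|\ge Tg/4$ for some $i$. Since $|{\rm FDP}_T-\alpha|\ge|V_T-\alpha R_T|/T$, the proof is complete. ∎

**Proof of Corollary 1.** Theorem 2 gives the lower bound. For the upper bound, run AHS with budget $w/C$, applying Theorem 1 on the range $[T^{\gamma_1/2},T^{\gamma_2}]$. Since $s(p+2)/(2s+d)=1/\gamma^\star$,
$$
\delta(w/C)^{-(p+2)}\le T^{\gamma_2/\gamma^\star}(\log T)^C\le T^{1-2\eta}
$$
for small $\eta$. Theorem 1 then gives both the regret bound and FDR control. ∎

**Proof of Corollary 2.** Let $w_1=T\delta(w_1)^2$ and $w_2=T\delta(w_2)$. These have the orders in (4) and (5). Corollary 1 at $w_1$ and Theorem 1 at $w_2$ give the upper bounds.

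For (4), either $\sup_PW_T>w_1$, or Theorem 2 gives $\sup_P{\rm Reg}_T\ge cw_1$. For (5), argue in the same way with $w_2$, using ${\rm Reg}^\infty_T\ge g_0W_T$. None of the lower bounds uses FDR control. ∎

**Proof of Proposition 1.** Let $d_t$ be the supremum-norm error of the PAITS score at time $t$ plus the absolute error of its cutoff. Propositions 2–4 of Gu et al. (2026) give
$$
\frac1T\sum_{t\le T}\mathbb E d_t^2\le C\Big\{\Big(\frac{\log T}{T^{1-\chi}}\Big)^{2s/(2s+d)}+T^{-3/4}\Big\}.
$$
The constants in their proofs depend on $P$ only through the class constants.

Outside exploration, PAITS disagrees with the oracle only where $|\ell-\lambda^\star|\le d_t$. Round $t$ therefore adds at most $\varepsilon_t+d_t$ to $\operatorname{ess\,sup}r_T$. It adds at most $\varepsilon_t+2\bar hd_t^2$ to $\int r_T\,dP_X$, and at most $\varepsilon_t+d_t^2/g_0^2$ to $\widehat W_T$. Sum over $t$, apply Cauchy–Schwarz to the first bound, and substitute $\chi$. ∎

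## Appendix B Nuisance Estimators and the Bias Correction

### B.1 Local polynomial fits

Rescale a cell to the unit cube, and let $\phi$ list the monomials of degree at most $\lceil s\rceil-1$ in the rescaled coordinates. By the density bounds, the population Gram matrix conditional on the cell is at least $c_\phi I$ for a fixed $c_\phi>0$.

The *polynomial fit* is least squares on $\phi$ if the cell has the required number of arrivals and the empirical Gram matrix is at least $c_\phi I/2$. Otherwise the fit is zero.

**Lemma 5.** *For sufficiently large $C_0$ and then $C_1$, the following hold.*

*(i) With probability at least $1-T^{-3}$, every cell in every block has the required number of arrivals and, for all $k\le K$,*
$$
\max\Big\{\|\widehat b_k-b_0\|_\infty,\ \sup_{x,y}|\widehat F_k(y\mid x)-F_1(y\mid x)|,\ \|\widehat\ell_k-\ell\|_\infty\Big\}\le C_1\epsilon_k.
$$

*(ii) Let $k_0\le k\le K$. A control fit from $N_0$ independent observations in a level-$k$ cell has, at each point $z$ of the cell, variance at most $C/\log T$ and mean $\mu_k(z)$ with $|\mu_k(z)-b_0(z)|\le C\epsilon_k$.*

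*Proof.* Each expected arrival count is at least twice the required count. Chernoff's inequality and an entrywise Hoeffding bound show that a given count or Gram condition fails with probability at most $T^{-6}$ when $C_0$ is large.

On the Gram event, a fit from $N$ observations reproduces polynomials and has weights bounded by $C/N$. Given the covariates, Taylor's theorem bounds its bias by $C\epsilon_k$, and its variance is at most $C/N$. Since $\epsilon_k^2\le1/\log T$ for $k\ge k_0$, this proves (ii).

Uniformly over the cell, the stochastic error is at most $C\|N^{-1}\sum_i\phi(X_i)\varepsilon_i\|$, where the $\varepsilon_i$ are the regression errors. For $N=N_k$, sub-Gaussian concentration bounds this by $C\epsilon_k$ except with probability $T^{-7}$.

For uniformity in $y$, note that each coordinate of $N^{-1}\sum_i\phi(X_i)\mathbf 1\{Y_i(1)\le y\}$ is nondecreasing in $y$. Its conditional mean is continuous and nondecreasing, with values in $[0,1]$. It therefore suffices to control $N$ quantiles of that mean, at an extra error of $1/N$.

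There are at most $T$ cells over all blocks, so a union bound gives the first two bounds in (i). Lemma 1 gives the third. ∎

### B.2 Accuracy of the correction

**Lemma 6.** *For large $C_4$ and small $\kappa$, we have $\mathbb E\{(\widehat\Delta-\Delta)^2\mathbf 1_{\mathcal G}\}\le C\delta^2$.*

*Proof.* Condition on the anchors $Z_i$ and on all covariates and potential outcomes in stages $0,\ldots,K$. Condition also on the cell of each holdout arrival, at the level used by its block. This determines $\mathcal G$, $D$, $\Delta$ and the coefficients $c_l(z)$. None of them depends on the $Z_i^*$, which affect only the outcomes that are revealed.

On $\mathcal G$, the batch fits are independent and have the laws in Lemma 5(ii). The $Z_i^*$ remain i.i.d. from $P_X$ and are independent of those fits. All moments below are conditional. Fix $z\in D$.

*Step 1: the increments.* The differences defining $U_{j,r}(z)$ are i.i.d. in $i$ and independent across $j$. Their means $u_j$ and variances $v_j$ satisfy
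$$
|u_j|\le CM2^{-js},\qquad v_j\le C/\log T,\qquad\bar u:=\sum_{j=1}^Ju_j=\mu_K(z)-\widehat b_{k_0}(z)\in[-\bar M,\bar M].
$$
For $r\le q_j\le I_j$, we have $\mathbb EU_{j,r}=u_j^r$. Expanding in centered variables gives
$$
\mathbb EU_{j,r}^2=\sum_{i=0}^r\binom ri^2\binom{I_j}{i}^{-1}v_j^iu_j^{2(r-i)}\le(u_j^2+rv_j/I_j)^r,\tag{15}
$$
because $\binom ri/\binom{I_j}i\le(r/I_j)^i$.

*Step 2: the bias.* Since $|\omega_l|\le Cq/M$, we can choose $C_4\ge1$, independently of $\kappa$, so that
$$
|\omega_lu_j|\le Cq2^{-js}\le e^{-2}q_j.
$$
By Taylor's theorem, the mean of the $j$th factor in (3) is within $e^{-q_j}$ of $e^{\mathrm i\omega_lu_j}$. By independence, the mean of the product is within $2Je^{-q/J^3}$ of $e^{\mathrm i\omega_l\bar u}$. This error is smaller than every fixed power of $1/\log T$, because $J=O(\log\log T)$.

Let $f_z^0$ be defined like $f_z$, with $F_1$ in place of $\widehat F_K$. It is $C_U$-Lipschitz, bounded by $CM$, and uniformly within $C_1\delta$ of $f_z$. Hence $\sum_l|c_l(z)|\le CqM$, and the Jackson convolution of $f_z$ is within $C(\delta+M/q)$ of $f_z^0$. Also,
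$$
f_z^0(\bar u)=F_1\{\mu_K(z)\mid z\}-\widehat\ell_{k_0}(z)=\ell(z)-\widehat\ell_{k_0}(z)+O(\delta).
$$
Combining these facts gives
$$
|\mathbb E\xi(z)-\{\ell(z)-\widehat\ell_{k_0}(z)\}|\le C\delta/\kappa.\tag{16}
$$

*Step 3: the second moment.* Take $\kappa\le1/2$, so that $q\le\log T$. Since $q\le j^3q_j$,
$$
|\omega_l|(q_jv_j/I_j)^{1/2}\le Cq(q_j/\log T)^{1/2}2^{j(d+1)/2}\le e^{Cj}q_j.
$$
By (15) and Minkowski's inequality, the $j$th factor in (3) has $L^2$ norm at most
$$
\sum_{r\le q_j}\frac{(e^{Cj}q_j)^r}{r!}\le e^{C'jq_j}.
$$
Moreover, $\sum_jjq_j\le Cq+J^2$. These constants do not depend on $\kappa$. Independence across $j$ gives
$$
\mathbb E\xi(z)^2\le Cq^2M^2\exp(Cq+CJ^2)\le\delta^2T^\eta
$$
once $\kappa$ is a sufficiently small fixed number.

*Step 4: averaging.* The variables $\xi(z)$ and $\xi(z')$ are independent when $z$ and $z'$ lie in different cells of level $k_0$. Therefore
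$$
\operatorname{Var}\Big\{\frac1{m_*}\sum_i\xi(Z_i^*)\Big\}\le\delta^2T^\eta\big(m_*^{-1}+C_X2^{-k_0d}\big)\le C\delta^2,
$$
provided $\eta<\gamma_1d/(2s+d)$. By (16), the bias of this average is $O(\delta)$. Clipping cannot increase its error, since $|\Delta|\le C_1M$ on $\mathcal G$. ∎
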